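# Pathwise-Budgeted LLM Routing: Worst-Case Limits of Frozen $K$-Bit Cost Meshes

Claude

*Autonomous unpublished manuscript*

## Abstract

A router that spends a fixed budget on language-model calls loses all later tasks once a charge crosses the budget. Qin, Yu, Zhang, and Zhang describe uncertain charges by $K$-bit labels on a frozen mesh and ask how much service finer labels can buy. We answer this in the worst case for $T$ tasks with one call each. The router knows the success probabilities and each cost law's histogram on $J=2^K$ cells, and it sees every realized charge. The worst case ranges over finite sets of models and task types and over all laws with those histograms.

For i.i.d. tasks and a separate mesh for each model and type, the best guaranteed fraction of the optimum lies between $(\mathrm eJT)^{-1/J}$ and $(\mathrm eJ/T)^{1/J}$. A fixed fraction therefore takes $\log_2\log T+O(1)$ bits, whereas equal-probability meshes need $\log_2T-O(1)$. For independent tasks with varying laws, the minimax loss is $\Theta(\min\{T,T^{3/2}/J\})$ tasks. If only $n=o(T)$ tasks have random costs, $n\to\infty$, and $\sqrt n/J\to c>0$, the loss per task converges to $2\Phi(\pi c)-1$, where $\Phi$ is the standard normal distribution function. A mesh with sine-squared cell probabilities attains this limit. Finally, when one length mesh is shared by all models and types and input charges may vary, no resolution guarantees more than half of the optimum.

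## 1 Introduction

Metered access to large language models (LLMs) makes model choice a capacity-allocation problem. The length of a response, and hence its charge, is unknown when the call is placed. If service halts when spending crosses the budget, an error about the cost distribution can remove many later tasks from service.

Qin, Yu, Zhang, and Zhang [QYZZ26] formulate this problem and learn costs from labels that record which of $2^K$ fixed intervals contains each response length. Under calibration and regularity conditions, their bound on the cost quantile of a single call has discretization error $O(2^{-K})$. That result does not determine how many tasks are solved. They propose lower bounds over routing policies as a way to measure the value of finer cost information.

Consider a team that sends 30,000 requests through a prepaid account. Its logs show that several models have identical response lengths up to the 95th percentile, with all longer responses placed in one bin. That bin may hold slightly longer answers for one model and budget-ending answers for another. Subdividing the first 95 percent will never separate them. Both the number and the placement of the intervals matter, which raises our question: *how much service can any router guarantee from $K$ bits of cost resolution, and where should the mesh edges go?*

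We remove sampling error by giving the router exact success probabilities and histograms. Our guarantees concern one call per task. Our impossibility results hold for every retry limit and for routers that see exact charges, and they use many task types. We make four contributions.

First, we determine the value of resolution for i.i.d. tasks, allowing a separate mesh for each model and type. When $K=o(\log T)$, the best worst-case fraction of the optimum is $T^{-(1+o(1))/2^K}$. Geometrically decreasing cell probabilities attain it with no extra budget and no assumption on the cost laws. Pareto costs show that no other mesh or router improves the exponent.

Second, we show that independent tasks with varying laws need exponentially more bits. The minimax loss is $\Theta(\min\{T,T^{3/2}2^{-K}\})$ for every $K$, already with two models.

Third, we find the exact limiting loss when a growing number $n=o(T)$ of tasks have random costs and $\sqrt n\,2^{-K}\to c>0$. In the worst case over the number of models, the loss per task tends to $2\Phi(\pi c)-1$. One list of quantile levels attains this value for all cost laws. Truncated Student $t$ costs show that tailoring the levels to the instance cannot improve it.

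Fourth, we bound what the mesh designs of [QYZZ26] can guarantee for i.i.d. tasks. Equal-probability meshes guarantee a fraction $\Theta(\min\{1,2^K/T\})$. A mesh whose tail cell has fixed probability guarantees $O(1/T)$ for every $K$. With varying input charges, a shared length mesh cannot guarantee more than $1/2$. When output-price ratios are bounded, $\log_2\log T+O(1)$ bits attain exactly $1/2$.

Section 2 discusses earlier work, and Section 3 defines the problem. Section 4 describes the meshes and states the results informally. Section 5 evaluates the bounds, and Section 6 concludes. Formal statements and proofs appear in EC.1–EC.4.

**Notation.** We write $J=2^K$, although the results hold for every integer $J\ge2$. Euler's number is $\mathrm e$, and mesh edges are $e_j$. The standard normal distribution function is $\Phi$, and $\Psi(c)=2\Phi(\pi c)-1$.

## 2 Literature Review

Three lines of work supply the model and the tools.

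### 2.1 Budgeted Allocation with Random Costs

The halt-after-crossing rule appears in the budgeted bandits of [CES20]. The task stream and the $K$-bit labels come from [QYZZ26], the closest work to ours. Its tightness result concerns one calibrated quantile estimator. It also gives a three-task example in which a mean and one quantile fail to identify the best first model. Our lower bounds concern solved tasks and cover all routers and all frozen meshes.

The problem is also related to the stochastic knapsack [DGV08]. The approximation schemes of [BGK11, LY13] discretize known size distributions and enlarge the capacity by a factor $1+\varepsilon$. De [De18] avoids enlargement in a chance-constrained version for several classes of distributions. In our setting the budget is exact, and the law inside each cell is unknown.

### 2.2 Optimization from Quantile Information

Chen, Li, Li, and Lu [CLLL18] design auctions from value and quantile queries and prove logarithmic query bounds. The use of geometrically spaced tail quantiles is taken from their work. Hu, Huang, Shen, and Wang [HHSW21] extend this line to targeted samples, and [LWW22] studies quantile queries for prophet inequalities. These results concern revenue or a selected reward, whereas routing errors accumulate in a sum of charges.

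We also borrow the strategy of optimizing against a stochastically pessimistic law and bounding the loss by an information distance between product measures [GHZ19, GHTZ21]. Those papers use it for sample complexity, up to logarithmic factors. We choose the mesh to make this distance small and prove that the resulting constant is optimal.

### 2.3 Quantization and Extremal Densities

Our estimate of the mean rounding error is a standard high-resolution quantization argument [GN98]. The sine profile maximizes the overlap of a finitely supported vector with its shift, a fact used in quantum phase estimation [BDM99]. Our hardest density is the extremizer of Carlson's inequality [Car34]. The new point is that these two classical objects form the two sides of one minimax problem. Randomized quantizers, such as those used for bandit rewards in [HYF22], are outside the frozen-mesh model.

## 3 Problem Statement

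### 3.1 Tasks, Models, and Information

There are $T$ tasks, $M$ models, a budget $B>0$, and a finite set of task types. The observed types are independent, with known laws $\nu_1,\dots,\nu_T$. The stream is *stationary* if these laws coincide.

While the balance is positive, the router calls one model on each task. Model $a$ succeeds on type $x$ with known probability $p_{xa}$ and costs $C_{xa}\sim F_{xa}$ on $[0,\infty)$, independently of the past. The router then sees the outcome and the exact cost. A call that reaches or crosses the budget is credited and ends service.

With $t$ tasks left and balance $b>0$, the optimal value for known laws satisfies
$$
V_t(b)=\mathbb E_{x\sim\nu_{T-t+1}}\max_a\bigl\{p_{xa}+\mathbb E\,V_{t-1}(b-C_{xa})\bigr\}. \tag{1}
$$
Here $V_0=0$, and $V_t(b)=0$ for $-\infty\le b\le0$. Write $\mathrm{OPT}(F)=V_T(B)$. For a nonanticipating, possibly randomized router $\mathsf R$, let $V^{\mathsf R}(F)$ be its expected number of solved tasks.

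### 3.2 Frozen Meshes

A *histogram* consists of edges $0=e_0\le e_1\le\dots\le e_{J-1}<e_J=\infty$ and masses $h_1,\dots,h_J$. A law *fits* it if the law is a mixture, with weights $h_j$, of laws on the cells $[e_{j-1},e_j]$. Thus an atom on an edge may be split between cells.

For prescribed positive masses $h$, the *quantile mesh* of a law $F$ has edges $e_j=F^{-1}(h_1+\dots+h_j)$ for $1\le j<J$. The law fits this histogram by the inverse-transform representation. A *design* $\mathcal H$ assigns a histogram to every pair $(x,a)$.

### 3.3 Objective

A designer sees a *reference instance*, which represents unlimited warm-start data, and freezes a design that it fits. The router knows the design. The true laws may be any laws that fit it. Define
$$
\rho(\mathcal H)=\sup_{\mathsf R}\inf_{F\text{ fits }\mathcal H}\frac{V^{\mathsf R}(F)}{\mathrm{OPT}(F)},
\qquad
L(\mathcal H)=\inf_{\mathsf R}\sup_{F\text{ fits }\mathcal H}\bigl\{\mathrm{OPT}(F)-V^{\mathsf R}(F)\bigr\},
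$$
with $0/0=1$. Choosing the true laws last prevents the designer from encoding them in the digits of the edges.

For references with $M$ models, set
$$
\rho_M(T,J)=\inf_{\text{stationary references}}\ \sup_{\mathcal H}\rho(\mathcal H),
\qquad
L_M(T,J)=\sup_{\text{references}}\ \inf_{\mathcal H}L(\mathcal H).
$$
Let $\rho(T,J)=\inf_M\rho_M(T,J)$ and $L(T,J)=\sup_ML_M(T,J)$.

A task is *fixed-cost* if every model has a deterministic reference cost on each of its possible types. Define $L^{(n)}(T,J)$ like $L(T,J)$, using only references in which all but at most $n$ tasks are fixed-cost.

## 4 Methodology

### 4.1 Pessimistic Router and Hidden Model

Let $\overline C_{xa}$ and $\underline C_{xa}$ place each cell's mass at its upper and lower edge, respectively. Let $W_t$ solve (1) with costs $\overline C$, and let $U_t$ solve it with costs $\underline C$. The *pessimistic router* takes the maximizing action for $W_t$ at its true balance. It earns at least $W_T(B)$, while the optimum is at most $U_T(B)$. All our guarantees come from comparing these two values.

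For lower bounds, we hide one cheap model for each type and make the others expensive, without changing any histogram. If types do not repeat, an observed charge does not reveal which model is cheap for the next task.

### 4.2 Geometric Mesh

For stationary streams, use the masses
$$
h_j=\frac{(r-1)r^{J-j}}{r^J-1},\qquad r=(JT)^{1/J}. \tag{2}
$$
Since $h_j=rh_{j+1}$, rounding down is almost the same as rounding up and then waiving the charge with probability $1-1/r$. In a stationary stream, such free calls increase the value by a factor of at most $r$.

**Theorem (Informal).** *For stationary streams,*
$$
(\mathrm eJT)^{-1/J}\le\rho(T,J)\le(\mathrm eJ/T)^{1/J},
$$
*and the mesh (2) provides the guarantee on the left.*

Theorem 1 in EC.2 gives the dependence on $M$. For fixed $\varepsilon\in(0,1)$, it follows that the least number of cells guaranteeing a fraction $1-\varepsilon$ is
$$
(1+o(1))\,\frac{\ln T}{-\ln(1-\varepsilon)}\qquad(T\to\infty).
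$$

### 4.3 Sine-Squared Mesh

Without stationarity, a small saving on early calls can unlock a long run of later tasks. We therefore make rounding up and rounding down hard to distinguish statistically. They differ by a one-step shift of the edge index, so the masses should vary smoothly and be small at both ends. We take
$$
h_j=\frac2{J+1}\sin^2\frac{\pi j}{J+1}. \tag{3}
$$

**Theorem (Informal).** *For independent tasks and $M\ge2$, the loss $L_M(T,J)$ has order $\min\{T,T^{3/2}/J\}$. If $n\to\infty$, $n/T\to0$, and $\sqrt n/J\to c\in(0,\infty)$, then*
$$
L^{(n)}(T,J)/T\longrightarrow2\Phi(\pi c)-1.
$$
*The mesh (3) attains both results, with fixed costs recorded exactly in the second.*

Theorems 2 and 3 in EC.3 are the formal versions. The following calculation motivates the hard instance. For a density $f$, the best fine mesh has mean one-sided rounding error about $(\int\sqrt f)^2/(2J)$. The effect on a sum depends on the ratio of this error to the standard deviation $\sigma$. Carlson's inequality gives $(\int\sqrt f)^2\le2\pi\sigma$, with equality for Student's $t$ law with three degrees of freedom. That law yields the same constant $\pi$ as (3).

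### 4.4 Core–Tail and Shared Meshes

The implementation in [QYZZ26] restricts the design in two ways. It refines only the lengths below a fixed warm-start quantile, at level $0.95$ or $0.75$. It also uses one length mesh for all models and contexts.

**Theorem (Informal).** *Consider stationary streams. A mesh that leaves the top $\zeta$ of the probability in one cell guarantees at most $1/(\zeta T)$ of the optimum. A shared length mesh guarantees at most $1/2$ when input charges vary and $T\ge2$. With bounded output-price ratios, $O(\log T)$ shared cells attain $1/2$.*

These are Proposition 1 and Theorem 4 in EC.4.

**Remark 1.** In the instance of Proposition 1, all cost laws agree and have constant density below their $(1-\zeta)$-quantile. A fine core mesh therefore locates every lower quantile accurately. A small per-call quantile error is compatible with losing almost all attainable service.

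## 5 Numerical Illustration

Table 1 evaluates the stationary bounds at $T=30{,}000$, close to the length of the RouterBench stream in [QYZZ26]. The entries are worst-case bounds, rounded outward. They do not predict performance on that benchmark.

**Table 1.** Guaranteed fraction of the optimum.

| $K$ | Geometric mesh, at least | Any mesh, at most | Equal probability, at most | Tail cell of mass 0.05, at most |
|---|---|---|---|---|
| 2 | 0.041 | 0.138 | 0.0002 | 0.0007 |
| 4 | 0.414 | 0.665 | 0.0006 | 0.0007 |
| 6 | 0.785 | 0.923 | 0.0022 | 0.0007 |
| 8 | 0.936 | 0.986 | 0.0086 | 0.0007 |
| 10 | 0.982 | 0.998 | 0.0342 | 0.0007 |

With eight bits, the geometric mesh guarantees more than 93% of the optimum, while the equal-probability mesh guarantees less than 1%.

## 6 Conclusion

We have measured the worst-case value of exact $K$-bit histograms with one call per task. With separate meshes for each model and type, losing at most a small fixed fraction of the optimum takes about $\log_2\log T$ bits in stationary streams. Losing at most a small fixed fraction of $T$ takes about $\frac12\log_2T$ bits in general independent streams. A fixed tail cell or a shared mesh imposes a limit that further bits do not remove.

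*Future work.* First, the stationary exponent is determined only for $K=o(\log T)$. Second, when every task has a random cost, we determine the order of the loss but not its constant; see Remark 2. Third, the guarantees use exact dynamic programming and do not cover retries or estimated histograms. Fourth, the lower bounds use many unrelated types, so low-dimensional cost structure may permit fewer bits.

## References

[BDM99] V. Bužek, R. Derka, and S. Massar. Optimal quantum clocks. *Physical Review Letters* 82, 1999.

[BGK11] A. Bhalgat, A. Goel, and S. Khanna. Improved approximation results for stochastic knapsack problems. *SODA*, 2011.

[Car34] F. Carlson. Une inégalité. *Arkiv för Matematik, Astronomi och Fysik* 25B, 1934.

[CES20] S. Cayci, A. Eryilmaz, and R. Srikant. Budget-constrained bandits over general cost and reward distributions. *AISTATS*, 2020.

[CLLL18] J. Chen, B. Li, Y. Li, and P. Lu. Bayesian auctions with efficient queries. arXiv:1804.07451.

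[De18] A. De. Boolean function analysis meets stochastic optimization: An approximation scheme for stochastic knapsack. *SODA*, 2018.

[DGV08] B. Dean, M. Goemans, and J. Vondrák. Approximating the stochastic knapsack problem: The benefit of adaptivity. *Mathematics of Operations Research* 33, 2008.

[GHTZ21] C. Guo, Z. Huang, Z. G. Tang, and X. Zhang. Generalizing complex hypotheses on product distributions: Auctions, prophet inequalities, and Pandora's problem. *COLT*, 2021.

[GHZ19] C. Guo, Z. Huang, and X. Zhang. Settling the sample complexity of single-parameter revenue maximization. *STOC*, 2019.

[GN98] R. Gray and D. Neuhoff. Quantization. *IEEE Transactions on Information Theory* 44, 1998.

[HH80] P. Hall and C. Heyde. *Martingale Limit Theory and Its Application*. Academic Press, 1980.

[HHSW21] Y. Hu, Z. Huang, Y. Shen, and X. Wang. Targeting makes sample efficiency in auction design. *EC*, 2021.

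[HYF22] O. Hanna, L. Yang, and C. Fragouli. Solving multi-arm bandit using a few bits of communication. *AISTATS*, 2022.

[LWW22] B. Li, X. Wu, and Y. Wu. Prophet inequality on i.i.d. distributions: Beating $1-1/e$ with a single query. arXiv:2205.05519.

[LY13] J. Li and W. Yuan. Stochastic combinatorial optimization via Poisson approximation. *STOC*, 2013.

[QYZZ26] H. Qin, S. H. Yu, Y. Zhang, and Z.-H. Zhang. Pathwise-budgeted LLM routing: Online allocation with $K$-bit tail-cost learning. arXiv:2611.05835.

## EC.1 Two Reductions

**Lemma 1.** *If $F$ fits the design, the pessimistic router earns at least $W_T(B)$, and $\mathrm{OPT}(F)\le U_T(B)$. Both $W_t(b)$ and $U_t(b)$ are nondecreasing in $b$. In a stationary stream they are also nondecreasing in $t$.*

*Proof.* Recursion (1) preserves nonnegativity and monotonicity in $b$. A fitting law admits a coupling with $\underline C\le C\le\overline C$. Hence
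$$
\mathbb EW_{t-1}(b-C)\ge\mathbb EW_{t-1}(b-\overline C),\qquad
\mathbb EU_{t-1}(b-C)\le\mathbb EU_{t-1}(b-\underline C).
$$
Induction on $t$ gives both value bounds. In a stationary stream, every step of (1) applies the same monotone operator, starting from zero. This gives monotonicity in $t$. $\square$

In all our hard instances, $p_{xa}=1$. The solved count is then the number of calls, and no retry ever arises.

Suppose that two laws $G^-_{xa}$ and $G^+_{xa}$ fit the histogram of each pair. Draw a *hidden model* $A(x)$ uniformly and independently for each type. Let $F^A_{xa}=G^-_{xa}$ if $a=A(x)$, and $F^A_{xa}=G^+_{xa}$ otherwise. Put
$$
\bar F_{xa}=\tfrac1MG^-_{xa}+\bigl(1-\tfrac1M\bigr)G^+_{xa}.
$$

**Lemma 2.** *Suppose $p_{xa}=1$ and some type repeats with probability at most $\beta$. For every router $\mathsf R$, some $A$ satisfies $V^{\mathsf R}(F^A)\le V^{\mathsf R}(\bar F)+\beta T$.*

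*Proof.* Condition on a type sequence without repeats. The history before call $t$ and the chosen model are independent of $A(x_t)$. After averaging over $A$, the next cost therefore has its conditional law under $\bar F$. Thus the whole history has the same law as under $\bar F$. Sequences with repeats contribute at most $\beta T$, and some $A$ does no better than the average. $\square$

With $N$ equally likely types, we may take $\beta=T^2/N$.

Some hard laws below have atoms on edges. Moving each atom slightly into its own cell changes the means arbitrarily little, so the lower bounds do not depend on how ties are labeled.

## EC.2 Stationary Streams

### EC.2.1 Formal Theorem

**Theorem 1.** *Let $J\ge2$.*

*(i) For every stationary reference, the quantile mesh (2) and the pessimistic router guarantee at least $(\mathrm eJT)^{-1/J}$ of the optimum.*

*(ii) For $T>J$ and $M\ge2$,*
$$
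\rho_M(T,J)\le\frac{1+1/J}{1+(1-1/M)\bigl((T/J)^{1/J}-1\bigr)}.
$$

*Consequently, $(\mathrm eJT)^{-1/J}\le\rho(T,J)\le(\mathrm eJ/T)^{1/J}$ for all $T\ge1$.*

### EC.2.2 Proof of the Guarantee

Suppose $h_j=rh_{j+1}$ for $1\le j<J$, where $r\ge1$. Every bounded function $g$ on $[0,\infty]$ with $g(0)=0$ satisfies
$$
\mathbb Eg(\overline C)=r\sum_{j=1}^{J-1}h_{j+1}g(e_j)+h_Jg(\infty)=r\,\mathbb Eg(\underline C)+h_Jg(\infty).
$$
Taking $g(y)=W_{t-1}(b)-W_{t-1}(b-y)$ gives, for every pair $(x,a)$,
$$
r\,\mathbb EW_{t-1}(b-\underline C_{xa})=\mathbb EW_{t-1}(b-\overline C_{xa})+(r-1+h_J)W_{t-1}(b). \tag{4}
$$
The last term does not depend on the model or the type.

Put $w=W_T(B)$. We claim that
$$
U_t(b)\le rW_t(b)+(t-1)h_Jw\qquad(1\le t\le T,\ b\le B). \tag{5}
$$
This holds for $t=1$ because $U_1=W_1$, and it is trivial for $b\le0$. For $t\ge2$ and $0<b\le B$, the induction hypothesis and (4) give
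$$
\begin{aligned}
U_t(b)&\le\mathbb E_x\max_a\bigl\{p_{xa}+r\,\mathbb EW_{t-1}(b-\underline C_{xa})\bigr\}+(t-2)h_Jw\\
&=W_t(b)+(r-1+h_J)W_{t-1}(b)+(t-2)h_Jw.
\end{aligned}
$$
Lemma 1 gives $W_{t-1}(b)\le W_t(b)\le w$, which proves (5).

For the mesh (2), $(T-1)h_J=(r-1)(T-1)/(JT-1)\le r/J$. Hence
$$
U_T(B)\le r(1+1/J)\,W_T(B)\le(\mathrm eJT)^{1/J}W_T(B).
$$
Lemma 1 now proves (i). $\square$

### EC.2.3 Proof of the Lower Bound

Take $N$ equally likely types, $B=T$, and $D=T/J>1$. Every pair has reference density $\kappa y^{-2}$ on $[1,D]$, where $\kappa=D/(D-1)$. Set
$$
q=D^{1/J},\qquad m=\kappa J(1-1/q).
$$

Fix any design and any pair. Clip its edges to $[1,D]$, obtaining $1=y_0\le\dots\le y_J=D$. The reference has a density, so $h_j=\kappa(1/y_{j-1}-1/y_j)$. The ratios $q_j=y_j/y_{j-1}$ have product $D$. By the arithmetic–geometric mean inequality,
$$
\sum_jh_jy_{j-1}=\kappa\sum_j\Bigl(1-\frac1{q_j}\Bigr)\le m,
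\qquad
\sum_jh_jy_j=\kappa\sum_j(q_j-1)\ge qm.
$$
These sums are the means of two fitting laws on $[1,D]$. Mixing those laws gives a fitting law $G^-$ with mean exactly $m$ and a fitting law $G^+$ with mean exactly $qm$.

Every call costs between $1$ and $D$. The budget is therefore reached within $T$ calls, and total spending lies in $[T,T+D]$. When all calls have the same conditional mean, Wald's identity equates expected spending with that mean times the expected number of calls.

Always calling the hidden model thus gives $\mathrm{OPT}(F^A)\ge T/m$ for every $A$. Likewise, every router satisfies
$$
V^{\mathsf R}(\bar F)\le\frac{T+D}{m\,[1+(1-1/M)(q-1)]}.
$$
By Lemma 2, $\rho(\mathcal H)$ is at most the bound in (ii) plus $mT^2/N$. Letting $N\to\infty$ proves (ii).

Finally, let $M\to\infty$ and use $1+1/J\le\mathrm e^{1/J}$. For $T\le J$, the stated upper bound on $\rho(T,J)$ exceeds one and is trivial. $\square$

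## EC.3 Independent Streams with Varying Laws

### EC.3.1 Formal Theorems

**Theorem 2.** *For $T\ge3$, $J\ge2$, and $M\ge2$,*
$$
\frac1{400}\min\Bigl\{T,\frac{T^{3/2}}J\Bigr\}\le L_M(T,J)\le\min\Bigl\{T,\frac{2\pi}3\,\frac{T^{3/2}}{J+1}\Bigr\}.
$$
*The quantile mesh (3) and the pessimistic router satisfy the upper bound.*

**Theorem 3.** *Let $n,J,T\to\infty$ with $\sqrt n/J\to c\in(0,\infty)$ and $n/T\to\theta\in[0,1)$. Then*
$$
(1-\theta)\Psi(c)\le\liminf\frac{L^{(n)}(T,J)}T\le\limsup\frac{L^{(n)}(T,J)}T\le\Psi(c).
$$
*In particular, the limit is $\Psi(c)$ when $\theta=0$. The upper bound is achieved by recording fixed costs exactly and using (3) elsewhere.*

### EC.3.2 Shifting the Edge Index

Use the masses (3), and put $\alpha=\pi/(J+1)$ and $h_0=h_{J+1}=0$. Define laws on $\{0,\dots,J\}$ by $P_i=h_{i+1}$ and $Q_i=h_i$. Let $d_k$ be the total variation distance between $P^{\otimes k}$ and $Q^{\otimes k}$.

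**Lemma 3.** *We have $d_k\le\alpha\sqrt k$. If $J\to\infty$ and $\sqrt n/J\to c\in(0,\infty)$, then $d_n\to\Psi(c)$.*

*Proof.* The sine addition formula gives $\sqrt{h_{i-1}}+\sqrt{h_{i+1}}=2\cos\alpha\sqrt{h_i}$ for $1\le i\le J$. Multiplying by $\sqrt{h_i}$ and summing yields
$$
\sum_i\sqrt{P_iQ_i}=\cos\alpha.
$$
This affinity multiplies under products. By Cauchy–Schwarz, $d_k\le(1-\cos^{2k}\alpha)^{1/2}\le\sqrt k\sin\alpha$, which proves the first claim.

For the limit, let $v=\pi^2c^2$, draw $I\sim Q$, and put
$$
Y=\sqrt{P_I/Q_I}-1=\cos\alpha-1+\sin\alpha\cot(I\alpha)\in[-1,1].
$$
Then $\mathbb EY=\cos\alpha-1$ and $\mathbb E(1+Y)^2=1-h_1$. Hence $\mathbb EY^2=2(1-\cos\alpha)-h_1$. Since $h_1=O(J^{-3})$ and $n\alpha^2\to v$,
$$
n\,\mathbb EY\to-v/2,\qquad n\,\mathbb EY^2\to v.
$$

Also, $|Y|\le\alpha^2/2+1/\min\{I,J+1-I\}$. For fixed $\varepsilon>0$ and large $J$, the event $|Y|>\varepsilon$ forces $I$ to lie within $2/\varepsilon$ of an endpoint. Its probability is $O_\varepsilon(J^{-3})=o(1/n)$. This gives the Lindeberg condition and $n\,\mathbb EY^4\to0$.

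For independent copies $Y_1,\dots,Y_n$, it follows that $\sum_tY_t\Rightarrow N(-v/2,v)$. Moreover, $\sum_tY_t^2\to v$ and $\max_t|Y_t|\to0$ in probability. The likelihood ratio $\Lambda=\prod_t(1+Y_t)^2$ therefore satisfies
$$
\ln\Lambda=2\sum_tY_t-\sum_tY_t^2+o_P(1)\ \Rightarrow\ Z\sim N(-2v,4v).
$$
Thus $1-d_n=\mathbb E\min\{1,\Lambda\}\to\mathbb E\min\{1,\mathrm e^Z\}=2\Phi(-\sqrt v)$. $\square$

*Proof of the upper bounds in Theorems 2 and 3.* Fix a Markov policy that takes a maximizing action for $U$ at every state. Draw indices $I_1,\dots,I_T$ independently of the types. Charge call $t$ the edge $e_{I_t}$ of the selected pair's mesh.

Given the indices, the expected reward from task $t$ is a function $\varphi_t(I_1,\dots,I_{t-1})\in[0,1]$. With i.i.d. indices from $P$, costs have the laws of $\underline C$, and the policy earns $U_T(B)$. With i.i.d. indices from $Q$, costs have the laws of $\overline C$, and it earns at most $W_T(B)$. Therefore
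$$
U_T(B)-W_T(B)\le\sum_{k=0}^{T-1}d_k\le\tfrac23\alpha T^{3/2}. \tag{6}
$$
Lemma 1 and the trivial bound $T$ give the upper bound in Theorem 2.

For Theorem 3, record a fixed cost $y$ by setting $e_1=\dots=e_{J-1}=y$ and $h_2=1$. Only the point mass at $y$ fits this histogram. In the argument above, charge such a pair $y$ regardless of the index. Each $\varphi_t$ then depends on at most $n$ indices, so $U_T(B)-W_T(B)\le Td_n$. Lemma 3 completes the proof. $\square$

### EC.3.3 Order Tightness

*Proof of the lower bound in Theorem 2.* Let $n=\lfloor T/3\rfloor$, $w=4\sqrt n$, and $B=(n+w)/2$. Give every task its own type. Under every model, the first $n$ tasks have reference cost uniform on $[0,1]$. Task $n+1$ has cost uniform on $[0,w]$, and the remaining tasks are free. We perturb only the first $n$ tasks.

Fix a design. For each pair, cut $[0,1]$ at its edges and at the points $i/J$. This gives at most $2J$ intervals, each of width at most $1/J$. Let $\lambda(y)$ be the left endpoint of the interval containing $y$.

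Define $G^-$ by spreading each interval's mass uniformly over its lowest $1/M$ part. Define $G^+$ by spreading it over the remainder. Both laws fit, and $\bar F$ equals the reference law. Under $\bar F$, all routers therefore have the same value. It is generated by independent uniform costs $C_1,\dots,C_n$ on $[0,1]$ and $Z$ on $[0,w]$.

Fix any $A$, and let $\lambda_t$ belong to the hidden model of task $t$. That model's cost can be coupled as
$$
\lambda_t(C_t)+\frac{C_t-\lambda_t(C_t)}M\le C_t-\Delta_t,\qquad\Delta_t=\frac{C_t-\lambda_t(C_t)}2.
$$
Here $0\le\Delta_t\le1/(2J)$. Its mean is one quarter of the sum of the squared interval widths, so $\mathbb E\Delta_t\ge1/(8J)$.

Put $S=\sum_tC_t$ and $\Delta=\sum_t\Delta_t$. In this coupling, calling the hidden models never serves fewer tasks. It serves at least $T-n-1$ more on the event
$$
\mathcal E=\{B-S\le Z<B-S+\Delta\}.
$$

By Chebyshev's inequality, $\mathcal C=\{|S-n/2|\le\sqrt n\}$ has probability at least $11/12$. Hence
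$$
\mathbb E[\Delta;\mathcal C]\ge\frac n{8J}-\frac1{12}\cdot\frac n{2J}=\frac n{12J}.
$$
On $\mathcal C$, we have $B-S\in[w/4,3w/4]$. The conditional probability of $\mathcal E$ is then at least
$$
\frac{\min\{\Delta,w/4\}}w\ge\frac\Delta w\min\Bigl\{1,\frac{2J}{\sqrt n}\Bigr\}.
$$
Thus $\Pr(\mathcal E)\ge\min\{\sqrt n/J,2\}/48$.

Apply Lemma 2 with $\beta=0$. The result follows from $T-n-1\ge T/3$, $n\ge T/5$, and $144\sqrt5<400$. $\square$

### EC.3.4 The Exact Constant

We use the following case of the martingale central limit theorem [HH80, Corollary 3.1]. Suppose that, for each $n$, the variables $\xi_{n1},\dots,\xi_{nn}$ are martingale differences bounded by a common constant. If their conditional variances converge uniformly to $\sigma^2>0$, then $n^{-1/2}\sum_t\xi_{nt}\Rightarrow N(0,\sigma^2)$.

*Proof of the lower bound in Theorem 3.* Fix $M\ge2$ and $\mu>0$. Let $f$ be the density on $[0,2\mu]$ proportional to $(1+(y-\mu)^2)^{-2}$. It has mean $\mu$, and we denote its variance by $\sigma^2$. Fix $\gamma$ and define $\delta$ by
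$$
0<\gamma<\tfrac12\Bigl(\int\sqrt f\Bigr)^2,\qquad\delta=\gamma/J.
$$
Give every task its own type. The first $n$ tasks have reference density $f$ under every model, and the others are free. The budget is $B=n(\mu-\delta/M)$.

*Rounding errors.* Clip the edges of any mesh to $[0,2\mu]$. We show that, for large $J$, rounding up and rounding down each move the mean by at least $\delta$.

Split $[0,2\mu]$ into $k$ blocks of equal width $w$, and let $f_i$ be the minimum of $f$ on block $i$. Fix $k$ so that $(\sum_iw\sqrt{f_i})^2>2\gamma$. Adding the block boundaries to the mesh can only reduce either rounding error. If block $i$ then contains $J_i$ intervals, we have $\sum_iJ_i\le J+k$. Two applications of Cauchy–Schwarz bound either error from below by
$$
\sum_i\frac{f_iw^2}{2J_i}\ge\frac{\bigl(\sum_iw\sqrt{f_i}\bigr)^2}{2(J+k)}.
$$
This is at least $\delta$ for all large $J$, uniformly over meshes.

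*Hard laws.* For each of the first $n$ tasks and each model, mix the reference with its rounded-down version to obtain $G^-$ with mean $\mu-\delta$. Mix it with its rounded-up version to obtain $G^+$ with mean $\mu+\delta$. Both laws fit.

Each law can be coupled to the reference with mean absolute difference $\delta$. Its second moment therefore differs by at most $4\mu\delta$. Thus $G^-$, $G^+$, and $\bar F$ have variance $\sigma^2+O(\delta)$, uniformly over designs. The mean of $\bar F$ is $\mu+(1-2/M)\delta$.

*Reaching the free tasks.* Let $S$ be the total cost of the first $n$ calls, continuing with arbitrary models if service has stopped. The free tasks are served exactly when $S<B$.

Calling the hidden models under $F^A$ gives $\mathbb ES=B-n(1-1/M)\delta$. Every router under $\bar F$ has $\mathbb ES=B+n(1-1/M)\delta$. In both cases the conditional mean of each call is constant. With $z=(1-1/M)\gamma c/\sigma$, the martingale central limit theorem gives
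$$
\Pr(S<B)\to\Phi(z)\quad\text{and}\quad\Pr(S<B)\to\Phi(-z),
$$
respectively. These limits hold along every sequence of designs, routers, and assignments $A$, so they are uniform.

Since $B/n\to\mu$, Chebyshev's inequality shows that the hidden models serve $n-o(n)$ of the first $n$ tasks in expectation. Lemma 2 with $\beta=0$ now gives
$$
\liminf L^{(n)}(T,J)/T\ge(1-\theta)\bigl(2\Phi(z)-1\bigr).
$$

Let $M\to\infty$, then $\gamma\uparrow\frac12(\int\sqrt f)^2$, and then $\mu\to\infty$. The centered density tends to $(2/\pi)(1+y^2)^{-2}$. By dominated convergence, $\sigma^2\to1$ and $(\int\sqrt f)^2\to2\pi$. Hence $z\to\pi c$. $\square$

**Remark 2.** Suppose all tasks may have random costs, $T\to\infty$, and $\sqrt T/J\to c\in(0,\infty)$. Theorem 3 with $n=\lfloor\theta T\rfloor$, together with (6) and Lemma 3, gives
$$
\max_{0\le\theta\le1}(1-\theta)\Psi(c\sqrt\theta)\le\liminf\frac{L(T,J)}T\le\limsup\frac{L(T,J)}T\le\int_0^1\Psi(c\sqrt\theta)\,d\theta.
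$$
The ratio of the right-hand bound to the left-hand bound tends to $\sqrt3$ as $c\to0$. We do not close this gap.

## EC.4 Restricted Meshes

### EC.4.1 An Unrefined Tail

**Proposition 1.** *Fix $\zeta\in(0,1)$ and $M\ge2$. Allow only designs whose edges $e_1,\dots,e_{J-1}$ are at most the $(1-\zeta)$-quantile of the reference law. For every $J$, the worst-case ratio over stationary references with $M$ models is at most*
$$
\frac1{(1-1/M)\zeta T}.
$$
*For the equal-probability quantile mesh, the worst-case ratio over all stationary references lies between $J/(J+T-1)$ and $J/T$.*

*Proof.* Take $N$ equally likely types and $B=2T$. With probability $1-\zeta$, both $G^-$ and $G^+$ are uniform on $[0,1]$. Otherwise $G^-$ costs $2$ and $G^+$ costs $B$. Use $\bar F$ as the reference for every pair. Its $(1-\zeta)$-quantile is $1$, so both laws fit every allowed design.

The hidden models serve all $T$ tasks. Under $\bar F$, each call ends service with conditional probability at least $(1-1/M)\zeta$. The expected number of calls is at most the reciprocal of this probability. Apply Lemma 2 and let $N\to\infty$.

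For equal probabilities, take $\zeta=1/J$ and let $M\to\infty$ to obtain the upper bound. The lower bound is (5) with $r=1$ and $h_J=1/J$. $\square$

All pairs in this instance have the same reference law. With zero input charges and unit prices, the bound therefore also applies to quantiles of pooled lengths, as used in [QYZZ26]. An additional edge above the largest possible length does not affect it.

### EC.4.2 One Shared Length Mesh

Write $C_{xa}=s_{xa}+\omega_a\ell_{xa}$. The input charge $s_{xa}\ge0$ and the output price $\omega_a>0$ are known, and $\ell_{xa}\ge0$ is the response length.

A *shared design* uses the same length edges for all pairs, with separate masses for each pair. Lemma 1 applies with $\overline C$ and $\underline C$ obtained by rounding lengths. For $\Gamma\ge1$, define $\rho^{\rm sh}(T,J)$ like $\rho(T,J)$, using shared designs and stationary references with $\omega_{\max}/\omega_{\min}\le\Gamma$. No common cap on lengths is imposed across references.

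**Theorem 4.** *For $T\ge2$ and every $J\ge2$, we have $\rho^{\rm sh}(T,J)\le1/2$. Equality holds if $J\ge2+\log_{3/2}(4T\Gamma)$.*

*Proof.* For the upper bound, take unit output prices, $N$ equally likely types, and $B=2N$. On type $i\in\{1,\dots,N\}$, every model has input charge $B-2i$ and reference length $2i$.

Fix a shared design. For at least $N-J$ types, no edge lies in $[2i-1,2i]$. On each such type, give a uniformly chosen hidden model the length $2i-1$. This changes no histogram.

Every call costs $B-1$ or $B$, so at most two calls are made. A second call occurs exactly when the first costs $B-1$. Thus the optimum is at least $2-J/N$ for every assignment of hidden models. Averaged over assignments, any router earns at most $1+1/M$. Letting $N,M\to\infty$ gives $1/2$.

For the guarantee, take
$$
e_j=\Bigl(\frac32\Bigr)^{j-1}\frac B{4T\omega_{\max}},\qquad1\le j<J.
$$
The condition on $J$ gives $\underline C\ge B$ in the last cell. In every other cell, $\overline C\le\frac32\underline C+B/(4T)$. We claim that
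$$
U_t(b)\le W_t\Bigl(\frac32b+\frac{tB}{4T}\Bigr)\qquad(b\le B/2).
$$
This is trivial for $t=0$ or $b\le0$. Otherwise, compare the two recursions cell by cell. The last cell leaves zero continuation value on the left. In the other cells,
$$
\frac32b+\frac{tB}{4T}-\overline C\ge\frac32(b-\underline C)+\frac{(t-1)B}{4T},
$$
so induction and monotonicity prove the claim. In particular, $U_T(B/2)\le W_T(B)$.

Next, $U_t(b+B/2)\le U_t(b)+U_T(B/2)$ for all $b$ and all $t\le T$. For $b\le0$, this follows from monotonicity in both arguments. For $b>0$, it follows from (1) by induction on $t$. Taking $t=T$ and $b=B/2$ gives
$$
U_T(B)\le2U_T(B/2)\le2W_T(B).
$$
Lemma 1 completes the proof. $\square$

**Remark 3.** The hard instance uses integer lengths up to $2N$, so it applies whenever the token cap is much larger than $2^K$. The factor of two also persists for large solved counts. Add a free type with probability $1-q$, which reveals nothing about the hidden models. As $qT\to\infty$, both counts in the proof are multiplied by $(1+o(1))/q$.
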